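# What Can Antithetic Gradient Estimators Cancel? A Parity Law for Stochastic Binary Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

When all logits are zero, the augment-REINFORCE-merge (ARM) estimator exactly cancels the noise caused by the even-order interactions of the objective. We ask which interactions can be cancelled at general logits, by any unbiased estimator whose number of function evaluations does not grow with the dimension. The answer depends only on parity. For a random polynomial objective, no estimator does better on an odd order than independent sampling, even if it is adaptive and nonlinear. By contrast, although the symmetry behind ARM is lost at nonzero logits, we construct an unbiased estimator that suppresses all even orders up to a given degree faster than the Monte Carlo rate. Hence, if the odd orders carry a share $\theta$ of the variance, the best attainable variance relative to independent sampling lies between $\theta$ and $C\theta^{c}$, for constants $C,c>0$. For coupled samples we also prove that cancelling an even order has a price, set by the correlation of ARM's own pair. For objectives of degree at most three, this determines exactly when some coupling beats independent sampling.

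## 1 Introduction

Let $z=(z_1,\ldots,z_V)^T$ follow $q_\phi(z)=\prod_v\text{Bernoulli}(z_v;p_v)$, where $p_v=\sigma(\phi_v)$ and $\sigma$ is the sigmoid function. Training a stochastic binary layer requires the gradient of $\mathcal E(\phi)=\mathbb E_{z\sim q_\phi}[f(z)]$, which is

$$\nabla_\phi\mathcal E(\phi)=\mathbb E_{z\sim q_\phi}[f(z)(z-p)].\tag{1}$$

Averaging over $K$ independent samples gives REINFORCE (Williams, 1992). Using the other samples as a baseline for each one gives the leave-one-out (LOO) estimator (Kool et al., 2019). Yin & Zhou (2019) instead correlate two evaluations of $f$ through a uniform vector $u$, obtaining

$$g_{\text{ARM}}=\big(f(\mathbf 1_{[u>\sigma(-\phi)]})-f(\mathbf 1_{[u<\sigma(\phi)]})\big)(u-1/2).\tag{2}$$

Conditioning on the two binary vectors gives DisARM/U2G (Dong et al., 2020; Yin et al., 2020), which ARMS extends to $K$ mutually antithetic samples (Dimitriev & Zhou, 2021).

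To see what such correlation achieves, put $s_v^2=p_v(1-p_v)$ and expand $f=\sum_S\hat f(S)\chi_S$ in the orthonormal basis $\chi_S(z)=\prod_{v\in S}(z_v-p_v)/s_v$. We call $\hat f(S)\chi_S$ an interaction of order $|S|$. The $v$th entry of (1) is $s_v\hat f(\{v\})$, so all other orders contribute only noise (Pervez, 2018). At $\phi=0$, the two vectors in (2) are $z$ and $1-z$, and $\chi_S(1-z)=(-1)^{|S|}\chi_S(z)$. Thus every even order cancels, as is familiar from antithetic sampling of symmetric distributions (Owen, 2013). At nonzero logits the symmetry is lost, and only the constant term cancels in general. Can the cancellation be recovered there? Could a better use of the $K$ evaluations also cancel the odd orders?

Existing optimality results do not address these questions, as they compare estimators within a small family. They concern anti-symmetric baselines (Yin & Zhou, 2019) or two samples of one variable (Yin et al., 2020; Dimitriev & Zhou, 2021). Kunes et al. (2023) observe that the best coupling depends on $f$, and suggest seeking optimal estimators for classes of functions. Estimators that use relaxations or derivatives of $f$ (Tucker et al., 2017; Titsias & Shi, 2022) have extra information and fall outside our setting.

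We show that the first question has a positive answer and the second a negative one, and we then bound the cost of cancellation. The lower bounds average over a Gaussian objective, a criterion also used to compare couplings by Rowland et al. (2018). They rest on a trace–rank inequality closely related to the variant of Schur's product theorem that Vybíral (2020) applied to numerical integration. Our estimator differentiates one random coordinate at a time, as in Kunes et al. (2023). It integrates the other coordinates with a randomized rule in the spirit of orthogonal-array sampling (Owen, 1992) and sparse grids (Smolyak, 1963).

## 2 The parity law

We fix the setting, state the main theorem, and then derive its two parts. Throughout, $|\phi_v|\le\Phi$ and $f$ has degree at most $n$. The letter $C$ denotes constants depending only on $\Phi$ and $n$. Let $\text{var}_{\text{odd}}(f)$ and $\text{var}_{\text{even}}(f)$ be the sums of $\hat f(S)^2$ over nonempty sets of odd and even size, respectively.

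An *estimator with $K$ evaluations* is a randomized procedure that evaluates $f$ at binary vectors $z^{(1)},\ldots,z^{(K)}$ and returns $g\in\mathbb R^V$. Each vector may depend on the earlier values of $f$, and $g$ may be nonlinear in these values. The estimator is *unbiased* if $\mathbb E[g]=\nabla_\phi\mathcal E$ for every $f$, of any degree. It is *coupled* if, for every $f$, each $z^{(j)}$ has marginal distribution $q_\phi$. REINFORCE, LOO, ARM, DisARM and ARMS are all coupled.

Let $D=\sum_vs_v^2$ and $y(z)=(z-p)/\sqrt D$. As a typical objective with prescribed interaction strengths, we use the mixed $p$-spin model

$$f(z)=\sum_{k=1}^n\sqrt{W_k}\,\langle J_k,y(z)^{\otimes k}\rangle,\qquad W_k\ge0,\quad\sum_kW_k=1,\tag{3}$$

where all entries of the tensors $J_k$ are independent standard Gaussians. The covariance of $f(z)$ and $f(z')$ is $\xi(\langle y(z),y(z')\rangle)$, where $\xi(x)=\sum_kW_kx^k$. We define the *odd share* of the objective and the *relative variance* of an estimator as

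$$\theta=\sum_{k\text{ odd}}W_k,\qquad\mathcal R(g)=\frac KD\,\mathbb E\|g-\nabla_\phi\mathcal E\|^2,$$

with the expectation taken over both $f$ and the estimator. Averaging independent copies of an unbiased estimator leaves $\mathcal R$ unchanged. Appendix B verifies that REINFORCE has $\mathcal R=1+O(1/V)$, and that

$$\mathbb E\|\nabla_\phi\mathcal E\|^2\le C,\qquad\mathbb E[\text{var}_{\text{odd}}(f)]\le\theta+C/V,\qquad\mathbb E[\text{var}_{\text{even}}(f)]\le C.\tag{4}$$

**Theorem 1 (Parity law).**

*(i) For the objective (3), every unbiased estimator with $K$ evaluations satisfies*

$$\mathbb E\|g\|^2\ge\theta D/K,\qquad\text{and hence}\qquad\mathcal R(g)\ge\theta-CK/V.$$

*(ii) There is $\gamma>0$, depending only on $n$, with the following property. For all $V$, $\phi$ and $K\ge2$, there is a coupled unbiased estimator with at most $K$ evaluations such that, for every fixed $f$ of degree at most $n$,*

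$$\mathbb E\|g\|^2\le CV\big(\text{var}_{\text{odd}}(f)+K^{-1-\gamma}\,\text{var}_{\text{even}}(f)\big).\tag{5}$$

Given a sequence of logit vectors with $V\to\infty$, let $\mathcal R^*$ be the infimum of $\limsup_V\mathcal R(g)$ over all fixed $K$ and all unbiased estimators. By (4) and (5), $\mathcal R^*\le C(K\theta+K^{-\gamma})$ for every $K\ge2$. Taking $K=\lceil2\theta^{-1/(1+\gamma)}\rceil$, or $K\to\infty$ if $\theta=0$, gives

$$\theta\le\mathcal R^*\le C\theta^{\gamma/(1+\gamma)}.\tag{6}$$

In particular, for an objective of a single order $k$, we have $\mathcal R^*=1$ if $k$ is odd and $\mathcal R^*=0$ if $k$ is even.

### 2.1 Odd orders cannot be cancelled

We first reduce an arbitrary estimator to a question about $K$ fixed points. Given $z^{(1)},\ldots,z^{(K)}$, write $y_j=y(z^{(j)})$. For $a_1,\ldots,a_K\in\mathbb R^V$, let

$$\mathcal N_k(a)=\sum_{j,l}\langle y_j,y_l\rangle^k\langle a_j,a_l\rangle\ge0,\qquad\mathcal N(a)=\sum_kW_k\,\mathcal N_k(a).$$

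**Proposition 2 (Information inequality).** *Let $F(z)=\sum_{k\text{ odd}}\lambda_k\|y(z)\|^{k-1}y(z)$, where $\lambda_k\ge0$, and $\lambda_k=0$ whenever $W_k=0$. Let $\Lambda=\Lambda(z^{(1)},\ldots,z^{(K)})$ be the least nonnegative number such that*

$$\Big(\sum_j\langle a_j,F(z^{(j)})\rangle\Big)^2\le\Lambda\,\mathcal N(a)\quad\text{for all }a.$$

*Then, for the objective (3), every unbiased estimator with $\mathbb E\|g\|^2<\infty$ satisfies $\mathbb E\|g\|^2\cdot\mathbb E[\Lambda]\ge D(\sum_k\lambda_k)^2$.*

The proof is in Appendix B. Parity enters in bounding $\Lambda$. When $k=2r+1$, the tensor $\sum_jy_j^{\otimes k}\otimes a_j$ has an even number of indices, so it can be arranged as the square matrix

$$\Gamma=\sum_j\big(y_j^{\otimes r}\otimes y_j\big)\big(y_j^{\otimes r}\otimes a_j\big)^T.$$

This matrix has rank at most $K$, trace $\sum_j\|y_j\|^{k-1}\langle y_j,a_j\rangle$, and squared Frobenius norm $\mathcal N_k(a)$. Every square matrix satisfies

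$$(\operatorname{tr}\Gamma)^2\le\operatorname{rank}(\Gamma)\,\|\Gamma\|_F^2,\tag{7}$$

because its trace is bounded in absolute value by the sum of its singular values. Thus $|\sum_j\langle a_j,F(z^{(j)})\rangle|\le\sum_k\lambda_k\sqrt{K\mathcal N_k(a)}$, and the Cauchy–Schwarz inequality gives

$$\Lambda\le K\sum_{k:\,W_k>0}\lambda_k^2/W_k.\tag{8}$$

Choose $\lambda_k=W_k$ for odd $k$. Then $\Lambda\le K\theta$ and $\sum_k\lambda_k=\theta$, so Proposition 2 and (4) prove Theorem 1(i).

### 2.2 Even orders can be cancelled at all logits

Call $Qh=\sum_{i=1}^mc_ih(w^{(i)})$ a *rule* with $m$ nodes if:

- the weights $c_i$ are deterministic real numbers summing to one;
- each random node $w^{(i)}$ has distribution $q_\phi$;
- the vectors $(w_v^{(1)},\ldots,w_v^{(m)})$ are independent across $v$.

Put $\text{err}(S)=\mathbb E(Q\chi_S)^2$. For $S\ne S'$ we have $\mathbb E[Q\chi_S\,Q\chi_{S'}]=0$, since a coordinate belonging to just one of the two sets contributes an independent zero-mean factor to every term.

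Draw $v$ uniformly from $\{1,\ldots,V\}$ and $u\sim\text{Uniform}(0,1)$, independently of each other and of $Q$. We apply univariate ARM to coordinate $v$ and the rule to the remaining coordinates:

$$g=V(u-1/2)\,Q\Big[f\big(z_{\backslash v},\mathbf 1_{[u>\sigma(-\phi_v)]}\big)-f\big(z_{\backslash v},\mathbf 1_{[u<\sigma(\phi_v)]}\big)\Big]\,\mathbf e_v.\tag{9}$$

This estimator is coupled and uses $2m$ evaluations. It is unbiased because univariate ARM is unbiased and $\mathbb E[Qh]=\mathbb E_{q_\phi}[h]$.

Let $t_v=|2p_v-1|$. The difference in (9) vanishes if $|u-1/2|<t_v/2$. Otherwise it equals, up to sign, $s_v^{-1}\sum_{S\ni v}\hat f(S)\chi_{S\setminus\{v\}}$. Moreover,

$$\mathbb E\big[(u-1/2)^2\mathbf 1_{[|u-1/2|>t_v/2]}\big]=\frac{1-t_v^3}{12}\le\frac{1-t_v^2}{8}=\frac{s_v^2}{2}.$$

Therefore

$$\mathbb E\|g\|^2\le\frac V2\sum_S\hat f(S)^2\sum_{v\in S}\text{err}(S\setminus\{v\}).\tag{10}$$

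It remains to make $\text{err}(S)$ small on sets of odd size. For singletons this can be done exponentially fast.

**Proposition 3 (Base rule).** *Let $M=\lceil3/\sigma(-\Phi)\rceil$. For every $L\ge1$, there is a rule with $LM$ nodes and positive weights such that $|Q\chi_{\{v\}}|\le2^{-L}$ always holds for every $v$, and $\text{err}(S)\le1$ for every $S$.*

The resulting estimator is given in Appendix A. For $n\le3$, (10) shows that

$$\mathbb E\|g\|^2\le V\big(\tfrac32\text{var}_{\text{odd}}(f)+4^{-L}\text{var}_{\text{even}}(f)\big).$$

Thus the noise from pairwise interactions decays exponentially in the number of evaluations, and (6) improves to

$$\theta\le\mathcal R^*\le C\theta\log(2/\theta)\qquad(n\le3,\ \theta>0).$$

For higher orders, we run the base rule independently on random blocks of coordinates and take a signed combination over many block sizes.

**Proposition 4 (Multiscale rule).** *Let $\gamma=(3n)^{-n}/2$. For every $m\ge1$, there is a rule with at most $m$ nodes such that $\text{err}(S)\le C$ whenever $|S|\le n$, and $\text{err}(S)\le Cm^{-1-\gamma}$ if in addition $|S|$ is odd.*

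Both propositions are proved in Appendix B. Inserting Proposition 4 with $m=\lfloor K/2\rfloor$ into (10) proves Theorem 1(ii).

## 3 The price of cancellation

The estimator (9) spends its evaluations on the even orders and gains nothing from them on the linear part. We now show that every coupling faces such a trade-off. In this section and the next, $K$ is fixed, $V\to\infty$, and

$$\frac1D\sum_v\min(p_v,1-p_v)^2\longrightarrow\rho\in(0,1].$$

The two binary vectors in (2) have covariance $-\min(p_v,1-p_v)^2$ in coordinate $v$. Hence $-\rho$ is the overall correlation of the ARM pair, and $\rho=1$ at $\phi=0$.

Let $\mathcal C_\rho$ consist of all finite sums of polynomials of the forms $xP(x)^2$ and $x(\rho+x)P(x)^2$, where each $P$ has nonnegative coefficients.

**Theorem 5 (Price of cancellation).** *If $\zeta\in\mathcal C_\rho$ and $\xi-\zeta$ has nonnegative coefficients, then all coupled unbiased estimators satisfy $\liminf_V\mathcal R(g)\ge\zeta(1)$. In particular, with $W_{n+1}=0$,*

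$$\liminf_{V\to\infty}\mathcal R(g)\ge\sum_{k\text{ odd}}\Big(W_k+\min\big\{W_{k+1},\,W_k/\rho\big\}\Big).\tag{11}$$

The proof is in Appendix B. To compare this bound with specific estimators, consider $g=\sum_ja_jf(z^{(j)})$. Suppose the array of weights and points is independent of $f$, is independent across coordinates, and has uniformly bounded entries. Suppose also that $\mathbb E\langle y_j,y_l\rangle\to G_{jl}$ and $\mathbb E\langle a_j,a_l\rangle/D\to H_{jl}$. Since $\mathbb E\|g\|^2=\mathbb E[\mathcal N(a)]$, the law of large numbers, bounded convergence and (4) give

$$\mathcal R(g)\to K\sum_{j,l}\xi(G_{jl})H_{jl}.\tag{12}$$

For LOO, $a_j=(z^{(j)}-\bar z)/(K-1)$, where $\bar z$ is the sample mean, and the limit is $K/(K-1)$. Together with (11), this gives the following.

**Corollary 6 (Decaying interactions).** *Suppose $\rho W_{k+1}\le W_k$ for all odd $k$, as holds at all logits if $W_1\ge W_2\ge\cdots$. Then every coupled unbiased estimator has $\liminf_V\mathcal R(g)\ge1$. Whatever variance a coupling attains with $K$ evaluations, LOO asymptotically does at least as well with $K+1$.*

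Up to degree three, Theorem 5 gives an exact criterion.

**Corollary 7 (When coupling helps).** *Let $n\le3$. Some coupled unbiased estimator, for some fixed $K$, has $\liminf_V\mathcal R(g)<1$ if and only if $\xi(-t)>0$ for some $t\in(0,\rho]$. In that case two evaluations suffice. For quadratic objectives, the condition is $\rho W_2>W_1$.*

The two evaluations are obtained by using the ARM pair on a random fraction of the coordinates and independent draws on the rest. If no such pair improves on independent sampling, then no coupling of any fixed size does. Above the threshold, the factor $1/\rho$ in (11) cannot be increased in general.

**Proposition 8 (Optimal coupling for quadratics).** *Let $n=2$, and let $\min(p_v,1-p_v)=1/b$ for all $v$, where $b\ge2$ is an integer, so that $\rho=1/(b-1)$. The infimum of $\liminf_V\mathcal R(g)$ over all fixed $K$ and all coupled unbiased estimators is $\min\{1,bW_1\}$, which equals the right side of (11).*

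## 4 A worked example

Let $p_v=1/3$ for all $v$ and let $n=2$, so that $\rho=1/2$ and $W_1+W_2=1$. ARM has $a_1=-a_2=u-1/2$. ARMS with pairwise correlation $-t$ has $a_j=(z^{(j)}-\bar z)/((K-1)(1+t))$, where necessarily $t\le\min\{1/2,1/(K-1)\}$. DisARM is the case $K=2$, $t=1/2$. Equation (12) gives the following exact limits.

| Estimator | Limiting relative variance |
|---|---|
| REINFORCE | $W_1+W_2$ |
| LOO | $\frac K{K-1}(W_1+W_2)$ |
| ARM | $\frac94W_1+\frac98W_2$ |
| DisARM/U2G | $2W_1+W_2$ |
| ARMS | $\frac K{K-1}\big(W_1+(1-t)W_2\big)$ |
| Construction in Proposition 8 | arbitrarily close to $3W_1$ |
| Infimum over all couplings | $\min\{W_1+W_2,\,3W_1\}$ |

In each of the first five rows, the coefficient of $W_2$ is at least $3/4$, for every $K$ and every feasible correlation. These estimators therefore miss the optimum by an unbounded factor as $W_1\to0$. This is the regime in which the gradient is small compared with the interactions. For $W_1\ge1/3$, by contrast, independent sampling is already optimal among couplings.

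## 5 Conclusion

The distinction between even and odd orders that ARM displays at zero logits persists when the symmetry is gone. With a dimension-free number of evaluations, even orders can be suppressed faster than the Monte Carlo rate, whereas odd orders admit no improvement on independent sampling.

The lower bounds are average-case statements for the model (3), so an estimator may do better on objectives with additional known structure. The multiscale rule has a small exponent $\gamma$ and large constants, and we make no claim about its practical performance. The best exponent in (6), and the validity of Corollary 7 for $n\ge4$, remain open.

## References

- A. Dimitriev and M. Zhou. ARMS: Antithetic-REINFORCE-multi-sample gradient for binary variables. *ICML*, 2021.
- Z. Dong, A. Mnih, and G. Tucker. DisARM: An antithetic gradient estimator for binary latent variables. *NeurIPS*, 2020.
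- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.
- W. Kool, H. van Hoof, and M. Welling. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.
- R. Z. Kunes, M. Yin, M. Land, D. Haviv, D. Pe'er, and S. Tavaré. Gradient estimation for binary latent variables via gradient variance clipping. *AAAI*, 2023.
- A. B. Owen. Orthogonal arrays for computer experiments, integration and visualization. *Statistica Sinica*, 2:439–452, 1992.
- A. B. Owen. *Monte Carlo Theory, Methods and Examples*. 2013.
- A. Pervez. A Fourier view of REINFORCE. arXiv:1808.03953, 2018.
- M. Rowland, K. Choromanski, F. Chalus, A. Pacchiano, T. Sarlós, R. Turner, and A. Weller. Geometrically coupled Monte Carlo sampling. *NeurIPS*, 2018.
- S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 148:1042–1045, 1963.
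- M. K. Titsias and J. Shi. Double control variates for gradient estimation in discrete latent variable models. *AISTATS*, 2022.
- G. Tucker, A. Mnih, C. J. Maddison, J. Lawson, and J. Sohl-Dickstein. REBAR: Low-variance, unbiased gradient estimates for discrete latent variable models. *NIPS*, 2017.
- J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020.
- R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.
- M. Yin, N. Ho, B. Yan, X. Qian, and M. Zhou. Probabilistic best subset selection via gradient-based optimization. arXiv preprint, 2020.
- M. Yin and M. Zhou. ARM: Augment-REINFORCE-merge gradient for stochastic binary networks. *ICLR*, 2019.

# Appendix

## A The estimator with the base rule

To *round* a real number $x$ means to return $\lfloor x\rfloor+\text{Bernoulli}(x-\lfloor x\rfloor)$, which has mean $x$.

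**Algorithm 1.** Input: logits $\phi$, objective $f$, and number of stages $L$. Set $M=\lceil3/\sigma(-\Phi)\rceil$.

1. Independently for each coordinate $v$, set $I_0=0$. For $l=1,\ldots,L$:
   - obtain $I_l$ by rounding $(2^l-1)Mp_v$;
   - set $B_l=I_l-2I_{l-1}$;
   - draw $(w_v^{(l,1)},\ldots,w_v^{(l,M)})$ uniformly from the binary vectors with exactly $B_l$ ones.
2. Define $Qh=\sum_{l=1}^L\sum_{i=1}^M\dfrac{2^{L-l}}{(2^L-1)M}\,h(w^{(l,i)})$.
3. Draw $v$ and $u$, and return (9).

## B Proofs

**Proof of (4) and of the REINFORCE variance.** We have $V/C\le D\le V/4$. The variable $\|y\|^2$ is a sum of independent terms in $[0,1/D]$ and has mean one. Multiplying a product of $k$ such terms by $\|y\|^2$ multiplies its expectation by at most $1+k/D$. Together with Jensen's inequality, this gives

$$1\le\mathbb E_{q_\phi}\|y\|^{2k}\le1+C/V\qquad(1\le k\le n+1).\tag{13}$$

Hence $\mathbb E\,\mathbb E_{q_\phi}[f^2]=\mathbb E_{q_\phi}[\xi(\|y\|^2)]\le1+C/V$. Both $\|\nabla_\phi\mathcal E\|^2$ and $\text{var}_{\text{even}}(f)$ are at most $\mathbb E_{q_\phi}[f^2]$, which proves the first and third bounds in (4).

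For $|S|=k$, the $k$th term of (3) contributes to $\hat f(S)$ a centered Gaussian of variance $W_k\,k!\prod_{v\in S}(s_v^2/D)$, independently of the other terms. Summing over $S$ gives $W_k$ times the probability that $k$ independent draws from $(s_v^2/D)_v$ are distinct. This probability is at least $1-C/V$. Thus $\mathbb E[\text{var}_{\text{even}}(f)]\ge1-\theta-C/V$, and subtracting from $\mathbb E\,\mathbb E_{q_\phi}[f^2]$ proves the second bound.

Finally, REINFORCE has $\mathcal R=\mathbb E_{q_\phi}[\xi(\|y\|^2)\|y\|^2]-\mathbb E\|\nabla_\phi\mathcal E\|^2/D=1+O(1/V)$. ∎

**Proof of Proposition 2.** Write $f(z)=\langle J,\psi(z)\rangle$, where $J=(J_k)_k$ is standard Gaussian and $\psi(z)=(\sqrt{W_k}\,y(z)^{\otimes k})_k$. For odd $k$, contracting $k-1$ indices of $y^{\otimes k}$ in pairs gives $\|y\|^{k-1}y$. So there is a fixed linear map $T$ with $T\psi(z)=F(z)$ for all $z$. By unbiasedness, (1) and (13),

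$$\mathbb E\langle g,TJ\rangle=\mathbb E\langle\nabla_\phi\mathcal E,TJ\rangle=\sqrt D\,\mathbb E_{q_\phi}\langle y(z),F(z)\rangle\ge\sqrt D\sum_k\lambda_k.\tag{14}$$

Let $\mathcal H$ comprise the estimator's own randomness and the $K$ observed values. Let $\Pi$ be the orthogonal projection onto the span of the $\psi(z^{(j)})$. Given $\mathcal H$, the vector $J$ is Gaussian with covariance $I-\Pi$. This follows by induction over the evaluations: given the past, the next point is fixed, and its value reveals just the component of $J$ along the part of $\psi(z^{(j)})$ orthogonal to the earlier vectors. The law of total variance now gives

$$\mathbb E\big\|\mathbb E[TJ\mid\mathcal H]\big\|^2=\|T\|_F^2-\mathbb E\|T(I-\Pi)\|_F^2=\mathbb E\|T\Pi\|_F^2.$$

Since $g$ is determined by $\mathcal H$, the square of the left side of (14) is at most $\mathbb E\|g\|^2\cdot\mathbb E\|T\Pi\|_F^2$.

Finally, write $T\Pi=\sum_ja_j\psi(z^{(j)})^T$. For this choice of $a$, both $\sum_j\langle a_j,F(z^{(j)})\rangle$ and $\mathcal N(a)$ equal $\|T\Pi\|_F^2$. Therefore $\|T\Pi\|_F^2\le\Lambda$. ∎

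**Proof of Proposition 3.** Use the rule in Algorithm 1. We have $\mathbb E[B_l]=Mp_v$ and $|B_l-Mp_v|<3$. Since $3\le Mp_v\le M-3$, it follows that $0\le B_l\le M$. So the construction is well defined, and each $w_v^{(l,i)}$ is $\text{Bernoulli}(p_v)$. The weights are positive and sum to one.

The sum $\sum_l2^{L-l}B_l$ telescopes to $I_L$. As $Ms_v\ge3$, we obtain

$$|Q\chi_{\{v\}}|=\frac{|I_L-(2^L-1)Mp_v|}{(2^L-1)Ms_v}\le\frac1{3(2^L-1)}\le2^{-L}.$$

By Jensen's inequality, $\text{err}(S)\le\mathbb E[Q(\chi_S^2)]=1$. ∎

**Proof of Proposition 4.** Fix a probability vector $c$ on $\{1,\ldots,N\}$, which will be the weight vector of a base rule. All orders $j$ below are at most $2n+1$, and the constants in Steps 1 and 2 depend only on $n$.

A *family* $\mathcal P$ is a finite collection of disjoint nonempty measurable subsets of $[0,1)$, called cells. Its union $X$ is its domain. Let $\mu_{\mathcal P}$ be the distribution of the random function $\tau:X\to\{1,\ldots,N\}$ that is constant on each cell, with independent $c$-distributed values on different cells. On the empty domain, every such measure is understood as the unit mass on the empty function.

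For a finitely supported signed measure $\nu$ on functions with domain $X$, define the seminorms

$$\|\nu\|_j^2=\sup_{x_1,\ldots,x_j}\mathbb E_U\Big[\mathbf 1_{[U_1,\ldots,U_j\in X]}\Big(\int\prod_{i=1}^jx_i(\tau(U_i))\,d\nu(\tau)\Big)^2\Big].$$

Here the $U_i$ are independent and uniform on $[0,1)$, and the supremum is over functions $x_i:\{1,\ldots,N\}\to[-1,1]$ with mean zero under $c$. In particular, $\|\nu\|_0$ is the absolute value of the total mass. We use three facts.

**(a)** If $\nu$ and $\nu'$ have disjoint domains, then

$$\|\nu\otimes\nu'\|_j^2\le\sum_{i=0}^j\binom ji\|\nu\|_i^2\,\|\nu'\|_{j-i}^2.$$

To see this, split the expectation according to which of the $U_i$ fall in each domain.

**(b)** Suppose each cell of $\mathcal P$ lies in a dyadic interval of length $2^{-d}$. Then $\|\mu_{\mathcal P}\|_j^2\le C2^{-d}$ for $j\ge1$, and $\|\mu_{\mathcal P}\|_j^2\le C4^{-d}$ for odd $j$. Indeed, the integral is bounded by one and vanishes if some $U_i$ is alone in its interval. Otherwise some interval contains at least two of the $U_i$, and for odd $j$ some interval contains at least three.

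**(c)** For a cell $A$ split into $A_0$ and $A_1$, let $\Delta_A=\mu_{\{A_0,A_1\}}-\mu_{\{A\}}$. This measure annihilates constants and functions of a single value of $\tau$. Hence $\|\Delta_A\|_0=\|\Delta_A\|_1=0$. Also $\|\Delta_A\|_i^2\le4|A|^i$, where $|A|$ is Lebesgue measure. Splitting the cell $A$ of $\mathcal P$ changes $\mu_{\mathcal P}$ by $\Delta_A\otimes\mu_{\mathcal P\setminus\{A\}}$.

An *$r$-combination of size $m$* is a signed measure of total mass one that is a sum of at most $m$ terms $\pm\mu_{\mathcal P}$, where the families have a common domain and at most $2r+1$ cells each.

*Step 1. If $\mathcal P$ has at most $B$ cells, where $B\ge1$, then some $r$-combination $\nu$ of size $(2B)^r$ satisfies $\|\nu-\mu_{\mathcal P}\|_j=0$ for all $j\le2r+1$.*

For $r=0$, take $\nu=\mu_{\{X\}}$. For $r\ge1$, obtain $\mathcal P$ from $\{X\}$ by at most $B-1$ splits. By (c),

$$\mu_{\mathcal P}=\mu_{\{X\}}+\sum_A\Delta_A\otimes\mu_{\mathcal S_A},$$

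where $\mathcal S_A$ consists of the other cells present when $A$ is split. Replace each $\mu_{\mathcal S_A}$ by its $(r-1)$-combination. By (a) and (c), the error vanishes for $j\le2r+1$. Each term has at most $2r+1$ cells, and the size is at most $1+2(B-1)(2B)^{r-1}\le(2B)^r$.

*Step 2. Approximation with nearly linear size.* Call $\mathcal P$ a *$d$-family* if each cell lies in a dyadic interval of length $2^{-d}$ and each such interval contains at most two cells. Put $\eta=1/(3n)$. Let $\ell$ denote a factor $C(\log_22R)^C$, in which $C$ may change from line to line.

We claim that for $0\le r\le n$, $R\ge1$ and any $d$-family $\mathcal P$, there is an $r$-combination $\nu$ of size $\ell R$ such that, for $j\le2r+1$,

$$\|\nu-\mu_{\mathcal P}\|_j^2\le\begin{cases}\ell R^{-1+\eta}&\text{for all }j,\\ \ell R^{-1-\eta^r}&\text{for odd }j.\end{cases}\tag{15}$$

For $r=0$, use $\mu_{\{X\}}$. Now let $r\ge1$, and assume the claim for $r-1$.

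For $h\le d$, let $\mathcal P_h$ consist of the nonempty intersections of $X$ with dyadic intervals of length $2^{-h}$. For $h>d$, let $\mathcal P_h=\mathcal P$. Then $\mathcal P_h$ has at most $2^h$ cells, and $\mathcal P_{h+1}$ is obtained by splitting some of them in two. Performing these splits one at a time gives

$$\mu_{\mathcal P_{h+1}}-\mu_{\mathcal P_h}=\sum_A\Delta_A\otimes\mu_{\mathcal S_A}.$$

The sum has at most $2^h$ terms, the cells $A$ are disjoint with $|A|\le2^{-h}$, and each $\mathcal S_A$ is an $h$-family.

Set $h_0=\lfloor2\eta\log_2R\rfloor$ and $h_1=\lfloor(1-\eta)\log_2R\rfloor$, so that $h_0\le h_1$. Let $\nu_0$ be the $r$-combination given by Step 1 for $\mathcal P_{h_0}$. Its size is at most $2^rR^{2\eta r}\le CR$. For each cell $A$ split at a level $h_0\le h<h_1$, let $\nu_A$ be the $(r-1)$-combination for $\mathcal S_A$ with parameter $R_h=R2^{-h}\in[R^\eta,R]$. Define

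$$\nu=\nu_0+\sum_{h=h_0}^{h_1-1}\sum_A\Delta_A\otimes\nu_A.$$

Each level contributes at most $2^{h+1}\ell R_h$ terms, so $\nu$ is an $r$-combination of size $\ell R$. With $\varepsilon_A=\nu_A-\mu_{\mathcal S_A}$, its error is

$$\nu-\mu_{\mathcal P}=(\nu_0-\mu_{\mathcal P_{h_0}})+(\mu_{\mathcal P_{h_1}}-\mu_{\mathcal P})+\sum_{h=h_0}^{h_1-1}\sum_A\Delta_A\otimes\varepsilon_A.$$

The first term has zero seminorm. So does the second if $j=0$ or $h_1>d$. Otherwise, (b) bounds its squared seminorm by $CR^{-1+\eta}$, and for odd $j$ by $CR^{-2+2\eta}\le CR^{-1-\eta}$.

Consider one level $h$ of the last sum, which has zero seminorm for $j\le1$. For given $U_1,\ldots,U_j$, the integral for $A$ vanishes unless $A$ contains at least two of these points. Thus at most $j$ terms are nonzero. Cauchy–Schwarz, (a) and (c) give

$$\Big\|\sum_A\Delta_A\otimes\varepsilon_A\Big\|_j^2\le C2^{-h}\max_A\|\varepsilon_A\|_{j-2}^2+C4^{-h}\max_{A,\ i\le j-3}\|\varepsilon_A\|_i^2,$$

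where an empty maximum is zero. The induction hypothesis bounds the two terms as follows.

- The first is at most $\ell R^{-1}R_h^{\eta}\le\ell R^{-1+\eta}$.
- If $j$ is odd, so is $j-2$, and the first is at most $\ell R^{-1}R_h^{-\eta^{r-1}}\le\ell R^{-1-\eta^r}$.
- The second is at most $\ell\,2^{-h}R^{-1+\eta}\le\ell R^{-1-\eta}$, since $2^{-h}\le2R^{-2\eta}$.

There are at most $\log_2R$ levels, so the triangle inequality proves (15).

*Step 3. The rule.* Take the base rule with $L=\lceil2\log_22R\rceil$, with nodes $w^{(1)},\ldots,w^{(N)}$ and weights $c$, where $N=LM$. Let $\mathcal P$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-\lceil\log_2R\rceil}$. Let $\nu$ be its $n$-combination from Step 2.

Give the coordinates independent uniform labels $U_v$, independent of the base nodes. For each $\tau$ in the support of $\nu$, create a node with weight $\nu(\{\tau\})$ and coordinates

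$$z_v(\tau)=w_v^{(\tau(U_v))}.$$

The weights are deterministic and sum to one. The construction is independent across $v$, and each $z_v(\tau)$ is $\text{Bernoulli}(p_v)$. So this is a rule. It has at most $\ell RN^{2n+1}$ nodes, which is again of the form $\ell R$.

Put $x_v(i)=w_v^{(i)}-\sum_{i'}c_{i'}w_v^{(i')}$. Given the base nodes, $x_v$ is admissible in the definition of the seminorms. By Proposition 3, it differs from $w_v^{(i)}-p_v$ by at most $2^{-L}$. As $\nu$ has total variation at most $\ell R$, for $|S|\le n$ we have

$$\Big|\Big(\prod_{v\in S}s_v\Big)Q\chi_S-\int\prod_{v\in S}x_v(\tau(U_v))\,d\nu(\tau)\Big|\le n2^{-L}\ell R\le\ell/R.$$

Thus $\text{err}(S)\le C\|\nu\|_{|S|}^2+\ell R^{-2}$. By (b) and (15), this is at most $\ell R^{-1+\eta}\le C$ for nonempty $S$, and at most $\ell R^{-1-\eta^n}$ for odd $|S|$. Also $\text{err}(\emptyset)=1$.

Choose $\beta<1$ with $\beta(1+\eta^n)>1+\gamma$, and set $R=m^\beta$. For $m\ge C$, the rule has at most $m$ nodes and satisfies both required bounds. For smaller $m$, use a single sample and enlarge the constant. ∎

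**Proof of Theorem 5.** Replacing $z_v$ by $1-z_v$ and $p_v$ by $1-p_v$ preserves all inner products $\langle y_j,y_l\rangle$. We may therefore assume $p_v\le1/2$ for all $v$. Then

$$\sum_vp_v^2=D(\rho+o(1)),\qquad\sum_vp_v=D(1+\rho+o(1)).$$

Call the $K$ evaluation points *typical* if, for every $j$, both $\sum_v(z_v^{(j)}-p_v)$ and $\sum_vp_v(z_v^{(j)}-p_v)$ are at most $V^{2/3}$ in absolute value. For a coupled estimator this has probability $1-o(1)$, by Chebyshev's inequality and a union bound. The error terms below may depend on $K$, but are uniform over typical points.

*Step 1. Exact balancing.* We use the theorem of Hoffman (1952). For each real matrix $A$ there is a constant $C_A$ such that, whenever $\{x:Ax\le b\}$ is nonempty, every $x_0$ is within $\ell_1$ distance $C_A\|(Ax_0-b)_+\|_\infty$ of this set.

It has the following consequence. Suppose $\pi_v\ge0$ and the $K$ sums $\sum_v\pi_vz_v^{(j)}$ differ by $O(V^{2/3})$. Then there are $\pi_v'\in[0,\pi_v]$ for which these sums are exactly equal and $\sum_v(\pi_v-\pi_v')=O(V^{2/3})$. Indeed, group the coordinates by their pattern $(z_v^{(1)},\ldots,z_v^{(K)})$, and take the $2^K$ group totals as unknowns. The constraints have a matrix depending only on $K$ and are satisfied by zero. Apply Hoffman's theorem and rescale proportionally within each group.

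For typical points, apply this first with $\pi_v=p_v$, and write $\pi_v'=\omega_vp_v$. Since the $p_v$ are bounded below, $\sum_v(1-\omega_v)=O(V^{2/3})$. Apply it again with $\pi_v=\omega_v$. We obtain $0\le\omega_v'\le\omega_v\le1$ and numbers $\delta$ and $\kappa$, both independent of $j$, such that

$$\sum_v\omega_vp_v(z_v^{(j)}-p_v)=\delta=o(D),\qquad\sum_v\omega_v'z_v^{(j)}=\kappa=D(1+\rho+o(1)).\tag{16}$$

*Step 2. A refinement of (7).* We claim that, for typical points and any vectors $\alpha_j,\beta_j$ in a common Euclidean space,

$$(1+\rho)\Big(\sum_j\langle\alpha_j,\beta_j\rangle\Big)^2\le(1+o(1))\,K\sum_{j,l}\big(\rho+\langle y_j,y_l\rangle\big)\langle\alpha_j,\alpha_l\rangle\langle\beta_j,\beta_l\rangle.\tag{17}$$

Let $\Gamma=\sum_j\alpha_j\beta_j^T$ and $\Gamma_v=\sum_jz_v^{(j)}\alpha_j\beta_j^T$. The double sum in (17) equals

$$Z=\rho\|\Gamma\|_F^2+\frac1D\sum_v\|\Gamma_v-p_v\Gamma\|_F^2.$$

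The first identity in (16) says that $\sum_v\omega_vp_v(\Gamma_v-p_v\Gamma)=\delta\Gamma$. Expanding $\Gamma_v$ around $p_v\Gamma$, and using $\rho>0$, gives

$$\sum_v\omega_v\|\Gamma_v\|_F^2\le\sum_v\|\Gamma_v-p_v\Gamma\|_F^2+\Big(2\delta+\sum_vp_v^2\Big)\|\Gamma\|_F^2\le(1+o(1))DZ.$$

The second identity gives $\sum_v\omega_v'\Gamma_v=\kappa\Gamma$. Since $\operatorname{rank}(\Gamma_v)\le\sum_jz_v^{(j)}$, it also gives $\sum_v\omega_v'\operatorname{rank}(\Gamma_v)\le K\kappa$. By (7) and Cauchy–Schwarz,

$$\kappa^2(\operatorname{tr}\Gamma)^2\le K\kappa\sum_v\omega_v'\|\Gamma_v\|_F^2\le(1+o(1))K\kappa DZ.$$

Dividing by $\kappa D$ proves (17).

*Step 3. Applying Proposition 2.* Assume $\zeta\neq0$, and write $\zeta=\sum_i\zeta_i$, where $\zeta_i(x)=x(\rho+x)^{e_i}P_i(x)^2$ and $e_i\in\{0,1\}$. Set

$$F(z)=\sum_i(1+\rho)^{e_i}P_i(1)\,P_i(\|y(z)\|^2)\,y(z).$$

This has the form required by Proposition 2. Indeed, if $x^r$ occurs in some $P_i$, then $x^{2r+1}$ occurs in $\zeta$, so $W_{2r+1}>0$. Moreover, $\sum_k\lambda_k=\zeta(1)$.

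Since $P_i$ has nonnegative coefficients, $P_i(\langle y,y'\rangle)=\langle\psi_i(y),\psi_i(y')\rangle$ for a direct sum $\psi_i$ of scaled tensor powers. Take $\alpha_j=\psi_i(y_j)\otimes y_j$ and $\beta_j=\psi_i(y_j)\otimes a_j$. Use (7) if $e_i=0$ and (17) if $e_i=1$. For typical points, this yields

$$(1+\rho)^{e_i}\Big(\sum_jP_i(\|y_j\|^2)\langle y_j,a_j\rangle\Big)^2\le(1+o(1))K\sum_{j,l}\zeta_i(\langle y_j,y_l\rangle)\langle a_j,a_l\rangle.$$

Summed over $i$, the double sums on the right total at most $\mathcal N(a)$, because $\xi-\zeta$ has nonnegative coefficients. Since $\sum_i(1+\rho)^{e_i}P_i(1)^2=\zeta(1)$, Cauchy–Schwarz over $i$ gives $\Lambda\le(1+o(1))K\zeta(1)$ for typical points.

For all other points, (8) bounds $\Lambda$ independently of $V$. Hence $\mathbb E[\Lambda]\le(1+o(1))K\zeta(1)$. Proposition 2 and (4) now give $\liminf_V\mathcal R(g)\ge\zeta(1)$.

To obtain (11), put $m_k=\min\{W_{k+1},W_k/\rho\}$ and take

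$$\zeta(x)=\sum_{k\text{ odd}}x^k\big[(W_k-\rho m_k)+m_k(\rho+x)\big].\qquad∎$$

**Proof of Corollary 7.** Suppose $\xi(-t)>0$ for some $t\in(0,\rho]$. Independently in each coordinate, draw $(z_v,\tilde z_v)$ as the ARM pair with probability $t/\rho$, and as two independent samples otherwise. The estimator

$$g=\tfrac12\big[f(z)(z-p)+f(\tilde z)(\tilde z-p)\big]$$

is coupled and unbiased. By (12), $\mathcal R(g)\to1-t\,\xi(-t)<1$.

Conversely, suppose no such $t$ exists. Then $h(x)=W_1+W_2x+W_3x^2$ is nonnegative on $[-\rho,0]$. If $h'(-\rho)\ge0$, write

$$h(x)=h(-\rho)+h'(-\rho)(\rho+x)+W_3(\rho+x)^2.$$

Otherwise $h'(-\rho)<0\le h'(0)$, so $h'(-a)=0$ for some $a\in[0,\rho)$, and

$$h(x)=h(-a)+W_3(a+x)^2.$$

In both cases $\xi(x)=xh(x)$ belongs to $\mathcal C_\rho$, and Theorem 5 gives $\liminf_V\mathcal R(g)\ge\xi(1)=1$. For quadratics, $\xi(-t)=t(tW_2-W_1)$, which gives the last statement. ∎

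**Proof of Proposition 8.** The lower bound is (11), and REINFORCE attains the value $1$. It remains to approach $bW_1$.

Fix $m\ge2$ and $\epsilon\in(0,1)$, and place each coordinate in a set $I$ independently with probability $\epsilon$. On $I$, draw $m$ independent samples $z_I^{(1)},\ldots,z_I^{(m)}$, with mean $\bar z_I$. Outside $I$, draw $w^{(1)},\ldots,w^{(b)}$ so that each coordinate takes the value of probability $1/b$ in exactly one of these vectors, chosen uniformly and independently across coordinates. With $K=mb$ evaluations, set $g_v=0$ for $v\notin I$ and

$$g_I=\frac1{\epsilon b(m-1)}\sum_{i=1}^m\sum_{l=1}^bf\big(z_I^{(i)},w^{(l)}\big)\big(z_I^{(i)}-\bar z_I\big).$$

Each evaluation point has distribution $q_\phi$. Given $I$, the vector $\epsilon g_I$ is an average of LOO estimators with mean $\nabla_{\phi_I}\mathcal E$. Hence $g$ is unbiased.

In (12), the points are indexed by pairs $(i,l)$, and

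$$G_{il,i'l'}=\epsilon\mathbf 1_{[i=i']}+(1-\epsilon)\Sigma_{ll'},\qquad H_{il,i'l'}=\frac{\mathbf 1_{[i=i']}-1/m}{\epsilon b^2(m-1)^2}.$$

Here $\Sigma$ has unit diagonal and off-diagonal entries $-1/(b-1)$, so its entries sum to zero. The average of $\xi(G_{il,i'l'})$ over $l$ and $l'$ is therefore $(\epsilon W_1+\epsilon^2W_2)\mathbf 1_{[i=i']}$ plus a constant. The constant drops out because $\sum_{i,i'}(\mathbf 1_{[i=i']}-1/m)=0$. Thus

$$\mathcal R(g)\to\frac{bm}{m-1}(W_1+\epsilon W_2).$$

Letting $m\to\infty$ and $\epsilon\to0$ completes the proof. ∎
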